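\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\begin{document}

\title{A Monotonicity Proof for Position Constrained Adaptive Control of Robotic Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the stability theorem of Gul, Zergeroglu, Tatlicioglu and Kilinc for their position constrained adaptive robot controller. Under the standard model properties, if each joint error starts inside its prescribed bound and the damping gain exceeds an explicit threshold, then the bounds are never reached, all signals are bounded and the tracking error tends to zero. The proof observes that the tracking energy $W$ and the total energy $V$ satisfy $\dot V\le -cW$ and $\dot W\le bV$ for constants $b$ and $c$. Hence $V$ and $bV^2+cW^2$ are both non--increasing, which forces $W\to0$. Neither Barbalat's lemma nor an invariance principle is used, and one argument covers both gain designs.
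\end{abstract}

\section{Introduction}

The Lyapunov function of an adaptive tracking controller usually gives boundedness at once, but not convergence, because its derivative contains no negative term in the parameter error. The customary remedy is a second round of analysis. The tracking error is shown to be square integrable, bounds are traced through the closed loop until its derivative is known to be bounded, and Barbalat's lemma \cite{khalil} is applied. For a constrained controller this round needs extra care, since the feedback gain is unbounded near the constraint.

Barrier Lyapunov functions were used to enforce state and output constraints in \cite{ngo05}, \cite{tee09}. Gul \textit{et al.} \cite{gul20} combined them with the desired compensation adaptation law of \cite{sadegh90} and with nonlinear damping \cite{kokotovic92}. They obtained a robot controller with two alternative error dependent gains, one from a logarithmic barrier and one from a tangent barrier. Their analysis takes the route described above, as does that of the output feedback extension \cite{gul21}.

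Another line of work has simplified the convergence step in general. Tao \cite{tao97} showed directly, by differentiating a power of the signal, that a square integrable function with bounded derivative tends to zero; see also \cite{farkas16}. Closest to the present argument is \cite[Theorem 2]{kc20}, where Karafyllis and Chaillet derive output convergence of autonomous systems from a pair of inequalities $\dot V\le-\rho(W)$, $\dot W\le\gamma(V)$, by means of an extension of Barbalat's lemma.

In this note, Theorem 1 of \cite{gul20} is proved again, for the same controller, initial conditions and gain threshold. The function $V$ and the cancellations in its derivative are those of \cite{gul20}, and the idea of bounding $\dot W$ from above only is that of \cite{kc20}. The simplification comes from taking $W$ to be the kinetic energy of the error plus the barrier itself. Both inequalities are then \emph{linear}, both follow from a single power balance, and together they make $bV^2+cW^2$ monotone. This replaces the whole second round: convergence is obtained with no square integrability step, no uniform continuity, and no bound on the acceleration or on the barrier gain. The only results quoted are the standard model properties and the basic existence theorem for differential equations. In particular, the bound on the model mismatch, which is stated without derivation in \cite{gul20}, is derived here.

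\section{Robot Model and Properties}

This section fixes the model and the assumptions on it. A manipulator with $n$ revolute joints is described by
\begin{equation}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau \label{model}
\end{equation}
where $q\in\mathbb{R}^n$ collects the joint positions and $\tau\in\mathbb{R}^n$ the input torques. The inertia matrix $M$ is continuously differentiable, the Coriolis matrix $C$ and the gravity vector $G$ are continuous, and the friction matrix $F_d$ is constant. Throughout, $\Vert\cdot\Vert$ is the Euclidean norm or the matrix norm it induces. As in \cite{gul20}, the following properties \cite{lewis} are assumed, for all $\xi,\nu,\eta\in\mathbb{R}^n$.

\begin{property}\label{P1}
$M$ is symmetric and $m_1I_n\le M(\xi)\le m_2I_n$, with constants $m_1,m_2>0$.
\end{property}

\begin{property}\label{P2}
Along any motion, $\xi^T\big(\dot M(q)-2C(q,\dot q)\big)\xi=0$.
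\end{property}

\begin{property}\label{P3}
$C(\xi,\nu)\eta=C(\xi,\eta)\nu$.
\end{property}

\begin{property}\label{P4}
There are positive constants $\zeta_{m1},\zeta_{c1},\zeta_{c2},\zeta_g$ such that\footnote{The choice of matrix norm affects only the constants. In \cite{gul20} the bound involving $\zeta_{c2}$ is printed without the factor $\Vert\nu\Vert$, which appears in \cite{gul21}. The printed form implies the one used here, because $C(\xi,\nu)$ is linear in $\nu$ by Property \ref{P3}.}
\begin{align*}
\Vert M(\xi)-M(\eta)\Vert&\le\zeta_{m1}\Vert\xi-\eta\Vert, &
\Vert C(\xi,\nu)\Vert&\le\zeta_{c1}\Vert\nu\Vert,\\
\Vert C(\xi,\nu)-C(\eta,\nu)\Vert&\le\zeta_{c2}\Vert\xi-\eta\Vert\,\Vert\nu\Vert, &
\Vert G(\xi)-G(\eta)\Vert&\le\zeta_g\Vert\xi-\eta\Vert .
\end{align*}
\end{property}

\begin{property}\label{P5}
The left side of \eqref{model} equals $Y(q,\dot q,\ddot q)\theta$, where $Y$ is a known continuous $n\times p$ matrix function and $\theta\in\mathbb{R}^p$ is constant and unknown.
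\end{property}

\section{Control Problem and Error System Development}

This section states the objective and derives the error dynamics. Let the desired trajectory $q_d$ be twice continuously differentiable, with $q_d$, $\dot q_d$, $\ddot q_d$ bounded. Then $Y_d\triangleq Y(q_d,\dot q_d,\ddot q_d)$ is bounded as well. For a constant matrix $\alpha=\text{diag}\{\alpha_i\}$ with $\alpha_i>0$, define
\begin{equation}
e\triangleq q_d-q,\qquad r\triangleq\dot e+\alpha e. \label{er}
\end{equation}
Given $\Delta_1,\dots,\Delta_n>0$, the objective is to drive $e$ and $r$ to zero, with all signals bounded, while $e$ stays in the box
\[
\mathcal{D}\triangleq\{e\in\mathbb{R}^n:\ |e_i|<\Delta_i\text{ for } i=1,\dots,n\}.
\]

Write $v\triangleq\dot q_d+\alpha e$, so that $r=v-\dot q$. Then \eqref{model} becomes
\begin{equation}
M(q)\dot r=-C(q,\dot q)r+\chi+Y_d\theta-\tau \label{open}
\end{equation}
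with the mismatch term
\[
\chi\triangleq M(q)(\ddot q_d+\alpha\dot e)+C(q,\dot q)v+G(q)+F_d\dot q-Y_d\theta .
\]
The controller is built from any pair of continuous, non--negative, non--decreasing functions $\rho_1,\rho_2$ for which
\begin{equation}
\Vert\chi\Vert\le\rho_1(\Vert e\Vert)\Vert e\Vert+\rho_2(\Vert e\Vert)\Vert r\Vert . \label{chi}
\end{equation}
Such a pair exists. Indeed, $\dot q=\dot q_d-\dot e$ and Property \ref{P3} give $C(q,\dot q)v=C(q,\dot q_d)v-C(q,v)\dot e$, so that by Property \ref{P5}
\begin{align*}
\chi={}&\big[M(q)\alpha-C(q,v)-F_d\big]\dot e+C(q,\dot q_d)\alpha e\\
&+\big[M(q)-M(q_d)\big]\ddot q_d+\big[C(q,\dot q_d)-C(q_d,\dot q_d)\big]\dot q_d+G(q)-G(q_d).
\end{align*}
Let $a\triangleq\Vert\alpha\Vert$, and let $d_1,d_2,f$ be upper bounds for $\Vert\dot q_d\Vert,\Vert\ddot q_d\Vert,\Vert F_d\Vert$. Since $\Vert\dot e\Vert\le\Vert r\Vert+a\Vert e\Vert$, Properties \ref{P1} and \ref{P4} yield \eqref{chi} with
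\begin{align*}
\rho_2(s)&=m_2a+\zeta_{c1}(d_1+as)+f,\\
\rho_1(s)&=a\rho_2(s)+\zeta_{c1}d_1a+\zeta_{m1}d_2+\zeta_{c2}d_1^2+\zeta_g .
\end{align*}
The argument $\Vert e\Vert$ of $\rho_1$ and $\rho_2$ is omitted from now on.

\section{Control Design}

This section recalls the controller of \cite{gul20}, which is
\begin{equation}
\tau=Y_d\hat\theta+K_rr+K_ee+(k_n\rho_1^2+\rho_2)r,\qquad
\dot{\hat\theta}=\Gamma Y_d^Tr. \label{tau}
\end{equation}
Here $K_r$ and $\Gamma$ are constant, diagonal and positive definite, $k_n>0$, and $K_e=\text{diag}\{\kappa_i(e_i)\}$ with either
\begin{equation}
\kappa_i(s)=\frac{k_i}{\Delta_i^2-s^2}\quad(k_i>0)
\qquad\text{or}\qquad
\kappa_i(s)=1+\tan^2\Big(\frac{\pi s^2}{2\Delta_i^2}\Big). \label{kappa}
\end{equation}
With $\tilde\theta\triangleq\theta-\hat\theta$, the closed loop system is
\begin{equation}
\begin{aligned}
\dot e&=r-\alpha e,\qquad\dot{\tilde\theta}=-\Gamma Y_d^Tr,\\
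M(q)\dot r&=-C(q,\dot q)r-K_rr-K_ee+\chi-(k_n\rho_1^2+\rho_2)r+Y_d\tilde\theta .
\end{aligned}\label{closed}
\end{equation}
Its state $z\triangleq(e,r,\tilde\theta)$ ranges over the open set $\Omega\triangleq\mathcal{D}\times\mathbb{R}^n\times\mathbb{R}^p$, and $\dot z$ is a continuous function of $(t,z)\in[0,\infty)\times\Omega$. For any such equation, a maximal solution exists from each initial state, and a maximal solution that stays in a compact subset of $\Omega$ is defined for all $t\ge0$ \cite[Ch.~II, Theorems 2.1 and 3.1]{hartman}.

As is usual for a nonlinear spring, associate with each gain its potential
\[
U_i(s)\triangleq\int_0^s\sigma\kappa_i(\sigma)\,d\sigma,\qquad |s|<\Delta_i .
\]
For the two choices in \eqref{kappa}, $U_i(s)$ equals $\frac{k_i}{2}\ln\frac{\Delta_i^2}{\Delta_i^2-s^2}$ and $\frac{\Delta_i^2}{\pi}\tan\frac{\pi s^2}{2\Delta_i^2}$, respectively. In both cases $\kappa_i$ is positive, even and increasing in $|s|$, and so
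\begin{equation}
\tfrac12\kappa_i(0)s^2\le U_i(s)\le\tfrac12\kappa_i(s)s^2,\qquad
U_i(s)\to\infty\ \text{ as }|s|\to\Delta_i . \label{U}
\end{equation}
The two designs need not be distinguished again.

\section{Stability Analysis}

This section states and proves the result.

\begin{theorem}\label{T}
Let the model \eqref{model} and the trajectory $q_d$ satisfy the assumptions above, and apply the controller \eqref{tau} with either gain in \eqref{kappa}. Suppose that
\begin{equation}
k_n>\max_i\frac{1}{4\alpha_i\kappa_i(0)} . \label{gain}
\end{equation}
If $e(0)\in\mathcal{D}$, then, whatever the values of $\dot q(0)$ and $\hat\theta(0)$, every maximal solution is defined for all $t\ge0$ and has the following properties:
\begin{enumerate}
\item[(i)] $\sup_{t\ge0}|e_i(t)|<\Delta_i$ for each $i$;
\item[(ii)] all closed loop signals, including the torque $\tau$, are bounded;
\item[(iii)] $e(t)\to0$ and $r(t)\to0$ as $t\to\infty$.
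\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Along a maximal solution, define the tracking energy and the total energy by
\[
W\triangleq\tfrac12r^TM(q)r+\sum_{i=1}^nU_i(e_i),\qquad
V\triangleq W+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta .
\]

\textit{Power balance.} By \eqref{chi} and Young's inequality,
$r^T\chi\le(k_n\rho_1^2+\rho_2)\Vert r\Vert^2+\Vert e\Vert^2/(4k_n)$.
Differentiate $W$ along \eqref{closed}. The Coriolis term cancels by Property \ref{P2}, and the two terms $\pm r^TK_ee$ cancel each other, leaving
\begin{align}
\dot W&\le-r^TK_rr-\sum_{i=1}^n\Big(\alpha_i-\frac{1}{4k_n\kappa_i(e_i)}\Big)\kappa_i(e_i)e_i^2+r^TY_d\tilde\theta\nonumber\\
&\le-cW+r^TY_d\tilde\theta . \label{power}
\end{align}
The second line uses Property \ref{P1}, $\kappa_i(e_i)\ge\kappa_i(0)$ and \eqref{U}, with
\[
c\triangleq2\min_i\min\Big\{\frac{\lambda_{\min}(K_r)}{m_2},\ \alpha_i-\frac{1}{4k_n\kappa_i(0)}\Big\},
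\]
which is positive by \eqref{gain}. The last term of \eqref{power} is exactly $-\frac{d}{dt}(V-W)$, by \eqref{closed}. It is also at most $\frac12\Vert Y_d\Vert(\Vert r\Vert^2+\Vert\tilde\theta\Vert^2)\le bV$, where $b\triangleq\max\{1/m_1,\lambda_{\max}(\Gamma)\}\sup_t\Vert Y_d\Vert$. Thus \eqref{power} gives both
\begin{equation}
\dot V\le-cW\qquad\text{and}\qquad\dot W\le bV. \label{pair}
\end{equation}

\textit{Constraint and boundedness.} Since $V\le V(0)$, the state stays in the set
\[
\Big\{z\in\Omega:\ \tfrac12m_1\Vert r\Vert^2+\sum_{i=1}^nU_i(e_i)+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta\le V(0)\Big\},
\]
which is a compact subset of $\Omega$ by \eqref{U}. Hence the solution is defined for all $t\ge0$ and (i) holds. Each closed loop signal ($q$, $\dot q$, $\ddot q$, $\dot z$, $\hat\theta$, $K_e$, $\tau$) is a continuous function of $(z,q_d,\dot q_d,\ddot q_d)$, which stays in a compact set. This gives (ii).

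\textit{Convergence.} Because $V,W\ge0$, \eqref{pair} implies
\begin{equation}
\frac{d}{dt}\big(bV^2+cW^2\big)\le2bV(-cW)+2cW(bV)=0. \label{key}
\end{equation}
So $V$ and $bV^2+cW^2$ are non--negative and non--increasing. Both have limits, and therefore so does $W$. A positive limit of $W$ would drive $V$ below zero, since $\dot V\le-cW$. Hence $W\to0$, and (iii) follows from $2W\ge m_1\Vert r\Vert^2+\sum_i\kappa_i(0)e_i^2$.
\end{IEEEproof}

\begin{remark}
Theorem \ref{T} is Theorem 1 of \cite{gul20} with its conditions written out. The hypothesis $e(0)\in\mathcal{D}$ appears in the abstract and the proof there, and ``global'' refers to all such initial states. The proof there requires $\lambda_{\min}(K_e\alpha)>1/(4k_n)$. The left side is smallest at $e=0$, so this requirement is \eqref{gain}. It reads $k_n>\max_i\Delta_i^2/(4\alpha_ik_i)$ for the first gain in \eqref{kappa} and $k_n>\max_i1/(4\alpha_i)$ for the second, and it does not depend on the initial state.
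\end{remark}

\begin{remark}
With equality signs, \eqref{pair} is a harmonic oscillator, and $bV^2+cW^2$ is the quantity it conserves. This is the origin of \eqref{key}. The convergence step uses nothing from the boundedness step except that the solution exists for all time.
\end{remark}

\begin{remark}
Existence of solutions is left implicit in \cite{gul20}. Continuity of $\rho_1$ and $\rho_2$ is needed here only to produce and extend solutions. If these functions are merely non--decreasing, they are still bounded on $\mathcal{D}$, and \eqref{power}--\eqref{key} hold almost everywhere along any locally absolutely continuous solution. Conclusions (i)--(iii) therefore hold for every such solution on $[0,\infty)$.
\end{remark}

\section{Conclusions}

The stability theorem of \cite{gul20} has been reduced to one power balance and two monotone quantities. When the initial error lies inside the prescribed box and \eqref{gain} holds, monotonicity of $V$ gives the constraint and the boundedness of all signals, and monotonicity of $bV^2+cW^2$ then gives asymptotic tracking, for both gain designs at once. Whether the analysis of the output feedback controller in \cite{gul21} can be shortened in the same way has not been examined here.

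\end{document}
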